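\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Va}{\mathcal{V}_\alpha}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\myspan}{span}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\title{Exact Worst-Case Convergence of Riemannian Steepest Descent for the Symmetric Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
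\maketitle

\begin{abstract}
We determine the exact worst-case error of steepest descent along geodesics of the Grassmann manifold for computing the leading $k$-dimensional eigenspace of a symmetric matrix with eigengap $\delta$. For an explicit range of step sizes $\eta$, one iteration maps the vector $\theta$ of principal angles with this eigenspace to a vector that is weakly majorized by $\theta-\eta\delta\sin 2\theta$. The resulting error bound holds in every unitarily invariant angular metric, only requires the largest initial angle to be below $\pi/2$, and is attained at every iteration for every matrix. We also find how the step size has to depend on the initialization. For matrices with a non-degenerate spectrum, the largest constant step that gives convergence from a whole ball of radius $\tau<\pi/2$ is of order $\cos\tau$ if the radius refers to the largest angle, and of order $\sqrt{\cos\tau}$ if it refers to the Riemannian distance. These results improve the initialization condition, the step size and the rate in a theorem of Alimisis and Vandereycken.
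\end{abstract}

\paragraph{Keywords:} Block Rayleigh quotient, Grassmann manifold, Principal angles, Majorization, Worst-case analysis

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\ldots,v_n$. Given $1\le k<n$, we want to compute the subspace $\Va=\myspan(v_1,\ldots,v_k)$. It minimizes the block Rayleigh quotient
\[
 f(\X)=-\Tr(X^TAX),\qquad \X=\myspan(X),\quad X^TX=I_k,
\]
over the Grassmann manifold $\Gr(n,k)$. We write
\[
 \delta=\lambda_k-\lambda_{k+1},\qquad L=\lambda_1-\lambda_n,\qquad \gamma=2L
\]
for the eigengap, the spread of the spectrum and the smoothness constant of $f$, and we assume $L>0$. The algorithm under study is Riemannian steepest descent (RSD),
\begin{equation}\label{eq:RSD}
 \X_{t+1}=\Exp_{\X_t}\big(-\eta_t\grad f(\X_t)\big).
\end{equation}
Its error is described by the vector $\theta(\X)$ of principal angles $\theta_1\le\cdots\le\theta_k$ between $\X$ and $\Va$. In particular, $\dist(\X,\Va)=\|\theta(\X)\|_2$.

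The main convergence theorem of Alimisis and Vandereycken \cite{AV} states that if $d_0=\dist(\X_0,\Va)<\pi/2$ and $0<\eta\le\eta_t\le\cos(d_0)/\gamma$, then
\begin{equation}\label{eq:AV}
 \dist^2(\X_t,\Va)\le\Big(1-\frac{8}{\pi^2}\cos(d_0)\,\delta\eta\Big)^t d_0^2 .
\end{equation}
The hypothesis on $d_0$ becomes more restrictive as $k$ grows: equal angles have to be smaller than $\pi/(2\sqrt k)$. In \cite[\S5.3]{AV} it is observed that the hypothesis could be removed if $\theta_k$ were known not to increase, but this is obtained there only for steps below an unquantified threshold.

In this paper we show that the worst case of \eqref{eq:RSD} is described exactly by the scalar map
\[
 \varphi_\eta(x)=x-\eta\delta\sin 2x .
\]
For $0\le\tau<\pi/2$ define
\begin{equation}\label{eq:etabar}
 a(\tau)=\frac{\tau}{\tan\tau},\qquad \bar\eta(\tau)=\Big(2\delta+\frac{L-\delta}{a(\tau)}\Big)^{-1},
\end{equation}
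with $a(0)=1$. Both functions are non-increasing, and
\[
 \bar\eta(\tau)\ge\frac{a(\tau)}{L+\delta}\ge\frac{a(\tau)}{\gamma}\ge\frac{\cos\tau}{\gamma}.
\]

Our first result (Theorem~\ref{thm:main}) only assumes $\theta_k(\X_0)\le\tau_0<\pi/2$. If $\tau_{t+1}=\varphi_{\eta_t}(\tau_t)$ and $\eta_t\le\bar\eta(\tau_t)$, then
\[
 \theta(\X_t)\prec_w\varphi_{\eta_{t-1}}\circ\cdots\circ\varphi_{\eta_0}\big(\theta(\X_0)\big),
\]
where $\prec_w$ is weak majorization. This covers all initializations and steps allowed in \eqref{eq:AV}. For every matrix $A$ and every $\tau_0$ there is a starting point with largest angle $\tau_0$ for which equality holds at all $t$.

Our second result (Theorem~\ref{thm:dist}) keeps the hypothesis $d_0<\pi/2$ of \cite{AV} and shows that the exact bound on the distance persists for steps of order $\sqrt{\cos d_0}/\gamma$. Our third result (Theorem~\ref{thm:lower}) shows that neither $\cos\tau_0$ nor $\sqrt{\cos d_0}$ can be improved in order: with larger constant steps, some starting points in these balls do not converge to $\Va$ at all. As a consequence, the iteration count $\bigO\big(\frac{L}{\delta\cos^2 d_0}\log\frac{d_0}{\varepsilon}\big)$ that follows from \eqref{eq:AV} is replaced by
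\[
 \bigO\Big(\frac{L}{\delta\sqrt{\cos d_0}}\,\log\frac{\tan d_0}{\tan\varepsilon}\Big),
\]
which is optimal for constant steps (Corollary~\ref{cor:optimal}).

\section{Related work}

The closest work is \cite{AV}, which extends the analysis on the sphere in \cite{ADVA} to $k>1$. It derives \eqref{eq:AV} from weak-quasi-convexity and quadratic growth of $f$. We take three ideas from it: writing the gradient through the CS decomposition, the quantity $a(\tau)$, and comparing distances in the tangent space at the current iterate. The convexity-like inequalities of \cite{AV} concern inner products and therefore control the $\ell_2$ norm of the angles. We replace them by an inequality for singular values.

Several later papers continue this line. Gradient methods with exact line search are studied in \cite{ASV}, and a locally accelerated method in \cite{AVV}. Wang, Hu and Wai \cite{WHW} find the best gradient dominance constant of $f$ in terms of $\delta$ and $\theta_k$ and apply it to an asynchronous method. Earlier, Xu and Gao \cite{XG} gave convergence estimates for several block Riemannian solvers. To our knowledge, none of these works identifies the exact worst case of \eqref{eq:RSD}, or decides whether the step has to depend on the initialization. Our optimality statements are about the iteration \eqref{eq:RSD}; Krylov and accelerated methods depend more favourably on $L/\delta$.

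For $k=1$, each step multiplies the iterate by a polynomial in $A$. With normalization in place of the exponential map, this leads to convergence for steps that do not depend on the initial angle; see Xu and Li \cite{XL}, and Lu, Diakonikolas and Wang \cite[App.~A]{LDW} for the whole stable range. Theorem~\ref{thm:lower} shows that the block iteration \eqref{eq:RSD} behaves differently.

Majorization is an established tool for principal angles and Ritz values, notably in the work of Knyazev and Argentati \cite{KA}. For subspace iteration, which applies a fixed linear map to the subspace, bounds in unitarily invariant norms can be found in \cite{Saibaba}. The metrics that we use are those of Qiu, Zhang and Li \cite{QZL}.

\section{Geometry of principal angles}

This section collects standard material; see \cite{EAS} for the Grassmann manifold and \cite{Bhatia} for majorization. For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ the spectral norm, $\sigma(\cdot)$ the vector of singular values, and $\|\cdot\|_{(m)}$ the Ky Fan norm, that is, the sum of the $m$ largest singular values. Scalar functions act entrywise on vectors.

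\paragraph{Majorization.} For non-negative vectors, $x\prec_w y$ means that for each $m$ the sum of the $m$ largest entries of $x$ is at most the corresponding sum for $y$. This relation is preserved by non-decreasing convex functions. It implies $\psi(x)\le\psi(y)$ for each symmetric gauge function $\psi$, that is, each norm invariant under permutations and sign changes. We normalize $\psi(e_1)=1$, so that $\|x\|_\infty\le\psi(x)$. If $\theta(\X,\Y)$ denotes the principal angles between $\X$ and $\Y$, then $\psi(\theta(\X,\Y))$ is a metric on $\Gr(n,k)$ for every such $\psi$ \cite{QZL}.

\paragraph{Reduction to square blocks.} When proving upper bounds we may assume $n=2k$. If $n>2k$, replace $A$ by $A\oplus\lambda_kI_{n-2k}$ and add the new coordinate directions to both $\X$ and $\Va$. If $n<2k$, replace $A$ by $A\oplus\lambda_{k+1}I_{2k-n}$ and keep the subspaces. These embeddings commute with \eqref{eq:RSD} and preserve $\delta$, $L$ and the non-zero principal angles.

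\paragraph{Exponential map.} Let $n=2k$ and let $[X\ X_\perp]$ be an orthogonal matrix with $\X=\myspan(X)$. Tangent vectors at $\X$ have the form $X_\perp Y$ with $Y\in\R^{k\times k}$. In the basis $[X\ X_\perp]$ put
\[
 \widehat Y=\begin{bmatrix}0&-Y^T\\ Y&0\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
Then $\Exp_\X(X_\perp Y)=e^{\widehat Y}\X$. The matrices $\widehat Y$ are exactly the real skew-symmetric matrices that anticommute with $J$.

The next lemma is the majorization form of the curvature comparison used in \cite{AV}. Statements of this kind belong to the metric geometry of unitary groups (see, e.g., \cite{ALV}); we include a proof for completeness.

\begin{lemma}\label{lem:exp}
For all $Y,Z\in\R^{k\times k}$ we have $\theta(e^{\widehat Y}\X,e^{\widehat Z}\X)\prec_w\sigma(Z-Y)$.
\end{lemma}

\begin{proof}
Let $Y_t=Y+t(Z-Y)$ and $O_t=e^{\widehat Y_t}$ for $t\in[0,1]$. The matrix
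\[
 \Omega=O_t^T\dot O_t=\int_0^1e^{-u\widehat Y_t}(\widehat Z-\widehat Y)e^{u\widehat Y_t}\,du
\]
is skew-symmetric. Its lower left block $\Omega_{21}$ satisfies
\[
 2\|\Omega_{21}\|_{(m)}=\|\tfrac12(\Omega-J\Omega J)\|_{(2m)}\le\|\Omega\|_{(2m)}\le\|\widehat Z-\widehat Y\|_{(2m)}=2\|Z-Y\|_{(m)} .
\]
The sines of the angles between $O_t\X$ and $O_{t+\epsilon}\X$ are the singular values of the lower left block of $O_t^TO_{t+\epsilon}$, which is $\epsilon\,\Omega_{21}+\bigO(\epsilon^2)$. Hence the $m$ largest of these angles sum to at most $\epsilon\|Z-Y\|_{(m)}+\bigO(\epsilon^2)$, uniformly in $t$. Since this sum is a metric, we can add over a partition of $[0,1]$ of mesh $\epsilon$ and let $\epsilon\to0$.
\end{proof}

\paragraph{The gradient in principal coordinates.} Suppose $\theta_k(\X)<\pi/2$. Write $s_j=\sin\theta_j$, $c_j=\cos\theta_j$, and let $\Theta,S,C$ be the diagonal matrices with entries $\theta_j,s_j,c_j$. By the CS decomposition, we can choose $X$ and $X_\perp$ so that, in this basis, the two block columns of $e^{\widehat\Theta}$ span $\Va$ and $\Va^\perp$. Then
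\[
 A=\begin{bmatrix}C&-S\\ S&C\end{bmatrix}
 \begin{bmatrix}\lambda_kI+P&0\\0&\lambda_{k+1}I-Q\end{bmatrix}
 \begin{bmatrix}C&S\\ -S&C\end{bmatrix}
\]
with symmetric matrices $0\preceq P\preceq(\lambda_1-\lambda_k)I$ and $0\preceq Q\preceq(\lambda_{k+1}-\lambda_n)I$. We have $\grad f(\X)=-2X_\perp R$, where $R=X_\perp^TAX$ is the lower left block of this product. Thus, if $\X_+$ is the result of one step of size $\eta$,
\begin{equation}\label{eq:normal}
 \Va=e^{\widehat\Theta}\X,\qquad \X_+=e^{2\eta\widehat R}\X,\qquad R=\delta\,SC+SPC+CQS .
\end{equation}

\section{A majorization property of the block Rayleigh quotient}

By Lemma~\ref{lem:exp} and \eqref{eq:normal}, we need the singular values of $\Theta-2\eta R$. The term $\delta\,SC$ in $R$ produces the map $\varphi_\eta$. The following lemma shows that each of the other two terms, taken alone, increases no singular value.

\begin{lemma}\label{lem:onesided}
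Let $\theta_k<\pi/2$ and let $W$ be symmetric with $0\preceq W\preceq2a(\theta_k)I$. Then, for each $j$, the $j$th smallest singular value of $\Theta-SWC$ is at most $\theta_j$.
\end{lemma}

\begin{proof}
Put $\tau=\theta_j$. By the Courant--Fischer theorem, it suffices to show $u^T(\Theta-SWC)v\le\tau$ for all unit vectors $u\in\myspan(e_1,\ldots,e_j)$ and $v\in\R^k$. If $\tau=0$, the first $j$ rows of the matrix vanish. Otherwise let $b=a(\tau)\ge a(\theta_k)$, so that $\|bI-W\|_2\le b$, and write
\[
 u^T(\Theta-SWC)v=u^T(\Theta-b\,SC)v+(Su)^T(bI-W)Cv .
\]
For $i\le j$ we have $\theta_i\le s_i\tau/\sin\tau$ and $c_i\ge\cos\tau$. Since also $b\le1$,
\[
 0\le\theta_i-b\,s_ic_i\le s_i\Big(\frac{\tau}{\sin\tau}-b\cos\tau\Big)=s_i\,\tau\sin\tau .
\]
The first term is therefore at most $\tau\sin\tau\,\|Sv\|$. As $\|Su\|\le\sin\tau$, the second is at most $b\sin\tau\,\|Cv\|=\tau\cos\tau\,\|Cv\|$. Their sum is at most $\tau$ because $\|Sv\|^2+\|Cv\|^2=1$.
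\end{proof}

We now combine the three terms. The result takes the place that weak-strong convexity has in \cite{AV}.

\begin{tcolorbox}
\begin{proposition}[Majorization]\label{prop:major}
Let $\theta=\theta(\X)$ satisfy $\theta_k<\pi/2$ and let $0\le\eta\le\bar\eta(\theta_k)$. Then
\[
 \sigma\big(\Log_\X(\Va)+\eta\grad f(\X)\big)\prec_w\varphi_\eta(\theta).
\]
\end{proposition}
\end{tcolorbox}

\begin{proof}
The tangent vector in question is $X_\perp(\Theta-2\eta R)$. With $a=a(\theta_k)$, set
\[
 w_0=2\eta\delta,\quad w_1=\frac{\eta(\lambda_1-\lambda_k)}{a},\quad w_2=\frac{\eta(\lambda_{k+1}-\lambda_n)}{a},\quad w_3=1-w_0-w_1-w_2 .
\]
The condition $\eta\le\bar\eta(\theta_k)$ says precisely that $w_3\ge0$. We can write $2\eta P=w_1W_1$ and $2\eta Q=w_2W_2$ with $0\preceq W_i\preceq2aI$. By \eqref{eq:normal},
\[
 \Theta-2\eta R=w_0(\Theta-SC)+w_1(\Theta-SW_1C)+w_2(\Theta-SW_2C)^T+w_3\Theta .
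\]
The function $x-\sin x\cos x$ is non-negative and increasing for $x\ge0$. The triangle inequality and Lemma~\ref{lem:onesided} thus give, for every $m$,
\[
 \|\Theta-2\eta R\|_{(m)}\le\sum_{j>k-m}\big(w_0(\theta_j-s_jc_j)+(1-w_0)\theta_j\big)=\sum_{j>k-m}\varphi_\eta(\theta_j).\qedhere
\]
\end{proof}

\section{Exact convergence of Riemannian steepest descent}

We first record the properties of the scalar map. Note that $\eta\le\bar\eta(\tau)$ implies $2\eta\delta\le1$.

\begin{lemma}\label{lem:scalar}
Let $y=2\eta\delta\in[0,1]$. On $[0,\pi/2)$, the function $\varphi_\eta$ is increasing and convex, with $0\le\varphi_\eta(x)\le x$, and
\[
 \frac{1-y}{1+y}\,\tan x\le\tan\varphi_\eta(x)\le\frac{\tan x}{1+y}.
\]
\end{lemma}

\begin{proof}
The first claims follow from $\varphi_\eta'=1-y\cos2x$ and $\varphi_\eta''=2y\sin2x$. Write $\varphi_\eta(x)=x-e$ with $e=y\sin x\cos x$. The addition formula and $\tan e\ge e$ give
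\[
 \tan(x-e)\le\frac{\tan x-e}{1+e\tan x}=\frac{1-y\cos^2x}{1+y\sin^2x}\tan x\le\frac{\tan x}{1+y}.
\]
For the lower bound, use $\sin(x-e)\ge\sin((1-y)x)\ge(1-y)\sin x$ and $\cos(x-e)\le\cos x+e\le(1+y)\cos x$.
\end{proof}

\subsection{Exact rate under a bound on the largest angle}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $0<\tau_0<\pi/2$ and let the step sizes satisfy $0\le\eta_t\le\bar\eta(\tau_t)$, where $\tau_{t+1}=\varphi_{\eta_t}(\tau_t)$. Put $\Phi_t=\varphi_{\eta_{t-1}}\circ\cdots\circ\varphi_{\eta_0}$. If $\theta_k(\X_0)\le\tau_0$, then the iterates of \eqref{eq:RSD} satisfy
\begin{equation}\label{eq:main}
 \theta(\X_t)\prec_w\Phi_t\big(\theta(\X_0)\big)\prec_w\frac{\tau_t}{\tau_0}\,\theta(\X_0).
\end{equation}
Moreover, for every $A$, every $t$ and every normalized symmetric gauge function $\psi$,
\begin{equation}\label{eq:exact}
 \max\big\{\psi(\theta(\X_t)):\ \psi(\theta(\X_0))\le\tau_0\big\}=\tau_t .
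\end{equation}
\end{theorem}
\end{tcolorbox}

\begin{proof}
Suppose that the first relation in \eqref{eq:main} holds for some $t$, as it does for $t=0$. Then $\theta_k(\X_t)\le\Phi_t(\tau_0)=\tau_t$, and so $\eta_t\le\bar\eta(\theta_k(\X_t))$. Lemma~\ref{lem:exp}, \eqref{eq:normal} and Proposition~\ref{prop:major} give
\begin{equation}\label{eq:onestep}
 \theta(\X_{t+1})\prec_w\varphi_{\eta_t}\big(\theta(\X_t)\big).
\end{equation}
Since $\varphi_{\eta_t}$ is increasing and convex, the right-hand side is weakly majorized by $\Phi_{t+1}(\theta(\X_0))$. This completes the induction. The function $\Phi_t$ is convex and vanishes at $0$, so $\Phi_t(x)\le x\tau_t/\tau_0$ on $[0,\tau_0]$. This proves the second relation, and with it the inequality ``$\le$'' in \eqref{eq:exact}.

For equality, consider
\begin{equation}\label{eq:slow}
 \Y(x)=\myspan(v_1,\ldots,v_{k-1},\ \cos x\,v_k+\sin x\,v_{k+1}).
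\end{equation}
This is a unit-speed geodesic with $\theta(\Y(x))=(0,\ldots,0,x)$. A direct calculation shows that $\grad f(\Y(x))$ is $\delta\sin2x$ times its velocity. Hence $\X_0=\Y(\tau_0)$ gives $\X_t=\Y(\tau_t)$.
\end{proof}

\begin{remark}
If $\lambda_1=\lambda_k$ and $\lambda_{k+1}=\lambda_n$, then $P=Q=0$ in \eqref{eq:normal} and $\theta(\X_t)=\Phi_t(\theta(\X_0))$. The bound is thus attained for every vector of initial angles. The limiting step $\bar\eta(0)=1/(L+\delta)$ is also best possible for \eqref{eq:onestep}. Indeed, if $v_1$ is rotated towards $v_n$ by a small angle $x$, the next angle is $|x-\eta L\sin2x|$, and this exceeds $\varphi_\eta(x)$ when $\eta>1/(L+\delta)$.
\end{remark}

The theorem gives the following explicit rates.

\begin{corollary}\label{cor:rates}
Let $0<\tau_0<\pi/2$ and $\theta_k(\X_0)\le\tau_0$.
\begin{enumerate}
\item[(i)] For a constant step $\eta\le\bar\eta(\tau_0)$,
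\[
 \tan\theta(\X_t)\prec_w(1+2\eta\delta)^{-t}\tan\theta(\X_0).
\]
The step $\eta=1/\gamma$ is allowed whenever $\tau_0\le1.16$.
\item[(ii)] For the steps $\eta_t=a(\tau_t)/(L+\delta)$ and every $\psi$,
\[
 \psi(\theta(\X_t))\le\exp\Big(2\tan\tau_0-\frac{2\delta}{L+\delta}\,t\Big)\,\psi(\theta(\X_0)).
\]
If $\delta>0$, then $\tau_{t+1}/\tau_t\to(L-\delta)/(L+\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the convex increasing function $\tan$ to \eqref{eq:main} and use Lemma~\ref{lem:scalar}. We have $1/\gamma\le\bar\eta(\tau_0)$ if $a(\tau_0)\ge1/2$, and $a(1.16)>1/2$.

In (ii), the recursion is $\tau_{t+1}=\tau_t(1-q\cos^2\tau_t)$ with $q=2\delta/(L+\delta)\le1$. Write $\tau=\tau_t$ and $e=q\tau\cos^2\tau$. Since $\tau\cos\tau\le\pi/4$, we have $e\le\frac\pi4\cos\tau$. Hence $\sin e\ge0.9\,e$ and $\cos(\tau-e)\le1.8\cos\tau$, so that
\[
 \tan\tau_t-\tan\tau_{t+1}=\frac{\sin e}{\cos\tau\cos(\tau-e)}\ge\frac{q\tau}{2}\ge\frac q2\sin^2\tau .
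\]
Also $\log\tau_t-\log\tau_{t+1}\ge q\cos^2\tau$. Thus $\log\tau_t+2\tan\tau_t$ drops by at least $q$ in each step, and $\tau_t/\tau_0\le\exp(2\tan\tau_0-qt)$. Both claims follow.
\end{proof}

For comparison, the analysis of the step $1/\gamma$ in \cite[App.~B]{AV} requires $\|\theta(\X_0)\|_2\le\pi/4$. In (ii), the initial angle affects the iteration count only through an additive term.

\subsection{Exact rate with larger steps under a bound on the distance}

Inside the Riemannian ball of radius $\pi/2$, only one principal angle can be close to $\pi/2$. This permits much longer steps. The next proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:long}
There is a universal constant $c_0\in(0,1/2]$ with the following property. If $\dist(\X,\Va)<\pi/2$ and $0\le\eta\le c_0\sqrt{\cos\theta_k(\X)}/\gamma$, then the next iterate satisfies $\dist(\X_+,\Va)\le\|\varphi_\eta(\theta(\X))\|_2$.
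\end{proposition}

\begin{tcolorbox}
\begin{theorem}\label{thm:dist}
Let $0<d_0<\pi/2$, $d_{t+1}=\varphi_{\eta_t}(d_t)$ and
\[
 0\le\eta_t\le\max\Big\{\bar\eta(d_t),\ \frac{c_0\sqrt{\cos d_t}}{\gamma}\Big\}.
\]
Then, for every $A$ and every $t$,
\[
 \max\big\{\dist(\X_t,\Va):\ \dist(\X_0,\Va)\le d_0\big\}=d_t ,
\]
and $\tan d_t\le\tan d_0\,\prod_{i<t}(1+2\eta_i\delta)^{-1}$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
Both step size bounds imply $2\eta_t\delta\le1$. Suppose $\dist(\X_t,\Va)\le d_t$, so that also $\theta_k(\X_t)\le d_t$. By \eqref{eq:onestep} or by Proposition~\ref{prop:long}, and by convexity of $\varphi_{\eta_t}$,
\[
 \dist(\X_{t+1},\Va)\le\|\varphi_{\eta_t}(\theta(\X_t))\|_2\le\frac{\varphi_{\eta_t}(d_t)}{d_t}\|\theta(\X_t)\|_2\le d_{t+1}.
\]
Equality holds for $\X_0=\Y(d_0)$ from \eqref{eq:slow}. The last claim is Lemma~\ref{lem:scalar}.
\end{proof}

\subsection{Necessity of the step size restrictions}

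If $\delta>0$, every constant step $\eta\in(0,2/\gamma)$ gives convergence near $\Va$. We now show that none of these steps gives convergence from all starting points with $\theta_k<\pi/2$, or even with $\dist<\pi/2$, and that the restrictions in Theorems~\ref{thm:main} and~\ref{thm:dist} have the right order.

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
Suppose $\lambda_1>\lambda_k>\lambda_{k+1}>\lambda_n$. There is a constant $c>0$, depending only on
\[
 \omega=(\lambda_1-\lambda_k)(\lambda_{k+1}-\lambda_n)/L^2,
\]
such that for every constant step $\eta\in(0,2/\gamma)$, each of the balls
\[
 \Big\{\theta_k(\X)\le\frac\pi2-c\,\eta\gamma\Big\}\qquad\text{and}\qquad\Big\{\dist(\X,\Va)\le\frac\pi2-c\,(\eta\gamma)^2\Big\}
\]
contains a point from which RSD does not converge to $\Va$.
\end{theorem}
\end{tcolorbox}

The proof follows oriented subspaces. We find an orbit that starts in the ball and returns to it with the opposite orientation, and conclude by connectedness.

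\begin{proof}
\emph{Step 1: a model on two spheres.} The subspaces $\myspan(v_2,\ldots,v_{k-1})\oplus\Y$, with $\Y$ a plane in $\myspan(v_1,v_k,v_{k+1},v_n)$, form an invariant set of \eqref{eq:RSD}. We may therefore assume $n=4$ and $k=2$. After shifting and scaling, $A=\diag(\nu_1,\ldots,\nu_4)$ has trace zero and $L=1$. Put $h=2\eta=\eta\gamma\in(0,2)$ and $B=\diag(b_1,b_2,b_3)$ with $b_i=\nu_1+\nu_{i+1}$. Then
\[
 b_1>b_2>|b_3|,\qquad b_1+b_2=1,\qquad b_2^2-b_3^2=\omega .
\]

Let $p_{ij}$ be the $2\times2$ minors of an orthonormal basis $X\in\R^{4\times2}$. The classical map
\[
 x=(p_{12}+p_{34},\,p_{13}-p_{24},\,p_{14}+p_{23}),\quad y=(p_{12}-p_{34},\,p_{13}+p_{24},\,p_{14}-p_{23})
\]
identifies the manifold of oriented planes, a double cover of $\Gr(4,2)$, with $\mathbb S^2\times\mathbb S^2$. The metric is $\sum_{i<j}dp_{ij}^2=\frac12(|dx|^2+|dy|^2)$, and
\[
 \mu:=\Tr(X^TAX)=\sum_{i<j}(\nu_i+\nu_j)p_{ij}^2=x^TBy .
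\]
With $r=\|By-\mu x\|$ and $r'=\|Bx-\mu y\|$, the iteration thus lifts to
\[
 x^+=\cos(hr)\,x+\frac{\sin(hr)}{r}(By-\mu x),\qquad y^+=\cos(hr')\,y+\frac{\sin(hr')}{r'}(Bx-\mu y).
\]
Each step moves $x$ and $y$ by at most $h$.

Let $u=p_{12}=(x_1+y_1)/2$ and $v=p_{34}=(x_1-y_1)/2$. These are the determinants of the two blocks of $X$, so
\begin{equation}\label{eq:uv}
 |u|=\cos\theta_1\cos\theta_2,\qquad|v|=\sin\theta_1\sin\theta_2 .
\end{equation}
Put $F_\pm(\rho)=\cos(h\rho)+(\pm b_1-\mu)\sin(h\rho)/\rho$. Then $x_1^+=F_+(r)u+F_-(r)v$ and $y_1^+=F_+(r')u-F_-(r')v$. Since $F_\pm=1+\bigO(h)$ uniformly, there is a universal $K\ge1$ such that
\begin{equation}\label{eq:crude}
 \max\{|u^+-u|,\,|v^+-v|\}\le Kh\,(|u|+|v|)
\end{equation}
and
\begin{equation}\label{eq:drift}
 u^+=\alpha u-h^2\beta v,\qquad|\alpha-1|\le Kh,\qquad\beta=\frac{F_-(r')-F_-(r)}{2h^2}.
\end{equation}

\emph{Step 2: the sign of the drift.} Differentiating $F_-$ gives, with $z=h\rho$,
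\[
 \beta=\frac12\int_{r'}^{r}\rho\,\Big[\frac{\sin z}{z}-h(b_1+\mu)\frac{\sin z-z\cos z}{z^3}\Big]d\rho .
\]
At $(x,y)=(e_3,e_2)$ we have $\mu=0$, $r=b_2<1/2$ and $r'=|b_3|$. Hence this point has a neighbourhood $U$, of radius depending only on $\omega$, on which $|\mu|\le0.05$, $r\le0.55$ and $r^2-r'^2\ge\omega/2$. On $U$ we have $z\le1.1$ and $0<h(b_1+\mu)\le2.1$. Using $\sin z/z\ge1-z^2/6$ and $0\le\sin z-z\cos z\le z^3/3$, we see that the bracket lies in $[1/12,1]$. Therefore
\[
 \beta_0:=\omega/96\le\beta\le1\qquad\text{on }U.
\]

\emph{Step 3: an orbit along which $u$ changes sign.} Let $T>0$ and $\epsilon_0>0$ be small constants that depend only on $\omega$, and put $\kappa=\beta_0T/8$ and $N=\lceil T/h\rceil$. For $0<\epsilon\le\epsilon_0$, start at the point near $(e_3,e_2)$ with $x_2=y_3=0$ and
\[
 u^{(0)}=\kappa h\epsilon,\qquad v^{(0)}=\epsilon .
\]
For $t<N$ we have $th<T$, so the $t$th iterate lies in $U$ if $T$ and $\epsilon_0$ are small. By \eqref{eq:crude}, $|u^{(t)}|+|v^{(t)}|\le2\epsilon e^{2Kht}$ for all $t$. If $KT\le1/8$, then for $t<N$ we obtain from \eqref{eq:crude} that $|v^{(t)}-\epsilon|\le\epsilon/2$, and then from \eqref{eq:drift} that $|u^{(t)}|\le2(\kappa+2T)h\epsilon$. Take $T$ so small that also $2K(\kappa+2T)\le\beta_0/4$. Then \eqref{eq:drift} gives
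\[
 u^{(t+1)}-u^{(t)}\le2K(\kappa+2T)h^2\epsilon-\tfrac12\beta_0h^2\epsilon\le-\tfrac14\beta_0h^2\epsilon\qquad(t<N).
\]
Since $T\le Nh<T+2$, it follows that
\[
 u^{(N)}\le-\kappa h\epsilon,\qquad|v^{(N)}|\le K'\epsilon,\qquad K'=2e^{2K(T+2)} .
\]

\emph{Step 4: both ends lie in the ball.} At $t=0$ and at $t=N$ we have $|u|\ge\kappa h\epsilon$ and $|v|\le K'\epsilon$. By \eqref{eq:uv}, $\theta_2\le\pi/2-\kappa h\epsilon$. For the first ball, take $\epsilon=\epsilon_0$.

For the second, take $\epsilon=\epsilon_1h$ with $\epsilon_1=\min\{\epsilon_0/2,\ \kappa/(18K'^2)\}$. If $\theta_2\le\pi/4$, the distance to $\Va$ is at most $\pi/\sqrt8$. Otherwise \eqref{eq:uv} gives $\theta_1\le3K'\epsilon$, and
\[
 \theta_1^2+\theta_2^2\le9K'^2\epsilon_1^2h^2+\frac{\pi^2}{4}-\kappa\epsilon_1h^2\le\frac{\pi^2}4-\frac{\kappa\epsilon_1}{2}h^2 .
\]
In each case, both ends project into the stated ball $\mathcal B$ if $c=c(\omega)$ is small enough.

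\emph{Step 5: connectedness.} The subspace $\Va$ has two lifts $V^\pm=\pm(e_1,e_1)$. At each of them, the differential of the iteration has the eigenvalues $1-h(\nu_i-\nu_j)\in(-1,1)$, $i\le2<j$. So both are attracting fixed points, and their basins are open and disjoint.

The preimage of $\mathcal B$ is the union of its parts $\mathcal B^+$ and $\mathcal B^-$ on which $u>0$ and $u<0$. The minimizing geodesic from a point of $\mathcal B$ to $\Va$ stays in $\mathcal B$, and $u$ does not vanish on its lift. Hence $\mathcal B^\pm$ is connected and contains $V^\pm$. Suppose that RSD converged to $\Va$ from every point of $\mathcal B$. Then the two basins would cover $\mathcal B^+\cup\mathcal B^-$, and by connectedness $\mathcal B^\pm$ would lie in the basin of $V^\pm$. This is impossible, since we have found a point of $\mathcal B^+$ whose $N$th iterate lies in $\mathcal B^-$.
\end{proof}

\begin{remark}
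The same model shows that \eqref{eq:onestep} cannot be strengthened to an entrywise inequality. At a point of $U$ with $v=0\ne u$ we have $v^+=\frac12(F_+(r)-F_+(r'))u\neq0$, because $F_+$ is strictly decreasing on $[0,0.55]$. So a zero principal angle becomes positive, however small the step.
\end{remark}

We can now determine the complexity of RSD with the best constant step.

\begin{corollary}\label{cor:optimal}
Let $A$ be as in Theorem~\ref{thm:lower}, let $0<\varepsilon\le\pi/4$, and let $\tau<\pi/2$ be sufficiently close to $\pi/2$ in terms of $\omega$. Measure the error either by $\theta_k$, and put $p=1$, or by the Riemannian distance, and put $p=1/2$. Among the constant steps in $(0,2/\gamma)$ that give convergence from every point with error at most $\tau$, the smallest worst-case number of iterations to reach error $\varepsilon$ is of order
\[
 \frac{L}{\delta\,(\cos\tau)^p}\,\log\frac{\tan\tau}{\tan\varepsilon}.
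\]
The constant in the upper bound is universal, and that in the lower bound depends only on $\omega$.
\end{corollary}

\begin{proof}
For the upper bound, use Corollary~\ref{cor:rates}(i) with $\eta=\cos\tau/\gamma$, or Theorem~\ref{thm:dist} with $\eta=c_0\sqrt{\cos\tau}/\gamma$. Conversely, by Theorem~\ref{thm:lower}, a step that gives convergence from the whole ball satisfies $c\,(\eta\gamma)^{1/p}<\pi/2-\tau\le\frac\pi2\cos\tau$. In particular $y=2\eta\delta=\eta\gamma\,\delta/L\le1/2$ for $\tau$ close to $\pi/2$. Starting from $\Y(\tau)$ in \eqref{eq:slow}, Lemma~\ref{lem:scalar} gives $\tan\theta_k(\X_t)\ge e^{-3yt}\tan\tau$, which is the lower bound.
\end{proof}

\section{Conclusion and future work}

For the step sizes considered here, the slowest trajectory of RSD from a ball around $\Va$ is the rotation of $v_{k+1}$ into $v_k$, for every block size and every spectrum. The other eigenvalues only determine how long the steps may be. The dependence of this length on the initialization is a feature of the algorithm, and we have found its order for the largest angle and for the Riemannian distance.

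We have not computed the constants $c_0$ and $c(\omega)$, so the exact step size threshold at a given radius remains open. Theorem~\ref{thm:lower} is a worst-case statement and does not restrict the behaviour from typical starting points. It would also be of interest to know whether a similar majorization holds for preconditioned iterations.

\appendix
\section{Steps of order $\sqrt{\cos\theta_k}/\gamma$}\label{app}

We prove Proposition~\ref{prop:long}. Instead of using Lemma~\ref{lem:exp}, we follow the logarithm of $\Va$ along the geodesic from $\X$ to $\X_+$. This exploits the positive curvature, which makes the distance insensitive to most components of the gradient when $\theta_k$ is near $\pi/2$.

We assume $n=2k$, use the notation of \eqref{eq:normal}, and scale $A$ so that $L=1$. Then $h:=2\eta\le c_0\sqrt{c_k}\le1/2$, where $c_k=\cos\theta_k$. The symbol $\lesssim$ hides universal constants that do not depend on $c_0$, and $t\in[0,h]$ is a continuous parameter.

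\subsection{A differential equation for the logarithm}

Fix an even, smooth, compactly supported function $\chi$ with $\chi(x)=x\cot x$ for $|x|\le3$. Write $\chi(x)=\int w(u)e^{iux}du$, where $w$ is real, even and rapidly decreasing. For $Z\in\R^{k\times k}$, define a linear map $H_Z$ on $\R^{k\times k}$ by
\[
 \widehat{H_ZY}=\int w(u)\,e^{u\widehat Z}\,\widehat Y\,e^{-u\widehat Z}\,du .
\]
This makes sense because the integral is skew-symmetric and, as $w$ is even, anticommutes with $J$. In a unitary eigenbasis of $\widehat Z$ with eigenvalues $i\zeta_p$, the map multiplies the $(p,q)$ entry of $\widehat Y$ by $\chi(\zeta_p-\zeta_q)$. Hence $H_Z$ is self-adjoint, $H_ZZ=Z$ and $\|H_ZY\|\lesssim\|Y\|$. From $\|e^{u\widehat Z_1}-e^{u\widehat Z_2}\|_2\le|u|\,\|Z_1-Z_2\|$ and $|\chi(x)-1|\lesssim x^2$ we get, respectively,
\begin{align}
 \|H_{Z_1}Y-H_{Z_2}Y\|&\lesssim\|Z_1-Z_2\|\,\|Y\|,\label{eq:H1}\\
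 |\langle H_ZY-Y,Y\rangle|&\lesssim\|[\widehat Z,\widehat Y]\|^2.\label{eq:H2}
\end{align}
For $D=\diag(z_1,\ldots,z_k)$, the lower left block of $-[\widehat D,[\widehat D,\widehat Y]]$ is $D^2Y-2DY^TD+YD^2$. This operation multiplies the $(i,j)$ entry of a symmetric $Y$ by $(z_i-z_j)^2$, and that of a skew-symmetric $Y$ by $(z_i+z_j)^2$. Since $\chi$ is even,
\begin{equation}\label{eq:H3}
 (H_DY)_{ij}=\chi(z_i-z_j)\frac{Y_{ij}+Y_{ji}}2+\chi(z_i+z_j)\frac{Y_{ij}-Y_{ji}}2 .
\end{equation}
In particular, $H_D$ fixes diagonal matrices and commutes with transposition.

By \eqref{eq:H1}, the initial value problem
\[
 \dot Z=-H_ZR,\qquad Z(0)=\Theta,
\]
has a solution on $[0,h]$.

\begin{lemma}\label{lem:ode}
If $\|Z(t)\|\le2$ on $[0,h]$, then $\dist(\X_+,\Va)\le\|Z(h)\|$.
\end{lemma}

\begin{proof}
We claim that $M(t)=e^{t\widehat R}e^{2\widehat Z(t)}e^{t\widehat R}$ is constant. Work in a unitary eigenbasis of $\widehat Z(t)$ and put $x=\zeta_p-\zeta_q$. The divided difference formula for the derivative of the exponential shows that the $(p,q)$ entry of $e^{-t\widehat R}\dot Me^{-t\widehat R}$ is
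\[
 2e^{i(\zeta_p+\zeta_q)}\Big(\cos x-\chi(x)\frac{\sin x}{x}\Big)\widehat R_{pq}.
\]
It vanishes for $|x|\le3$. The $\zeta_p$ are the numbers $\pm\sigma_j(Z)$, and $\sigma_i+\sigma_j\le2\sqrt2<3$ for $i\ne j$. So $|x|>3$ is only possible for a pair of simple conjugate eigenvalues. Their eigenvectors can be taken as $\bar\xi$ and $\xi$, and then $\widehat R_{pq}=\xi^T\widehat R\,\xi=0$ by skew-symmetry. This proves the claim.

The orthogonal reflection in the subspace $e^{t\widehat R}e^{\widehat Z(t)}\X$ is $M(t)J$. This subspace is therefore constant, and equal to $\Va$. Since $\X_+=e^{h\widehat R}\X$, we get $\dist(\X_+,\Va)=\dist(\X,e^{\widehat Z(h)}\X)\le\|Z(h)\|$.
\end{proof}

\subsection{Comparison with the scalar map}

Write $R=\delta\,SC+G$ with $G=SPC+CQS$, and put
\[
 D(t)=\Theta-t\delta\,SC=\diag(z_j),\qquad m_j=P_{jj}+Q_{jj},\qquad g=\sum_j\theta_js_jc_jm_j .
\]
Then $D(h)=\diag(\varphi_\eta(\theta))$, $\theta_j/2\le z_j\le\theta_j$ and $0\le m_j\le1$. Consequently
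\begin{equation}\label{eq:g}
 \sum_js_j^2c_jm_j\le g\le\frac{\pi^2}4,\qquad\langle D,G\rangle\ge\frac g2,\qquad0\le\langle SC,G\rangle\le g .
\end{equation}
Moreover $\|R\|\le(\delta+\|P\|_2+\|Q\|_2)\|S\|\le\pi/2$.

\begin{lemma}\label{lem:G}
For $t\in[0,h]$ we have $\|G\|^2\le2g/c_k$ and $\|H_{D(t)}G\|^2\lesssim g$.
\end{lemma}

\begin{proof}
Since $0\preceq P\preceq I$, we have $\sum_jP_{ij}^2\le P_{ii}$, so row $i$ of $SPC$ has squared norm at most $s_i^2P_{ii}$. The same applies to $SQC=(CQS)^T$. With \eqref{eq:g}, this gives the first bound.

For the second bound it suffices, by transposition, to treat $SPC$. We split this matrix into its first $k-1$ rows, its $(k,k)$ entry, and the rest of its last row. For $j<k$ we have $2\theta_j^2\le\theta_j^2+\theta_k^2<\pi^2/4$, so $c_j>0.4$. The first part thus has squared norm at most $\sum_{j<k}s_j^2P_{jj}\lesssim g$. The second has squared norm $s_k^2c_k^2P_{kk}^2\le g$. For these two parts we use that $H_D$ is bounded.

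For the third part, note that $\chi(\pi/2)=0$ and $0\le\pi/2-z_k\lesssim c_k$. Since $\chi$ is Lipschitz, $|\chi(z_k\pm z_j)|\lesssim c_k+s_j$. By \eqref{eq:H3}, the image of this part under $H_D$ has squared norm
\[
 \lesssim s_k^2\sum_{j<k}(c_k^2+s_j^2)P_{kj}^2\le s_k^2c_k^2P_{kk}+\sum_{j<k}s_j^2P_{jj}\lesssim g .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Let $E=Z-D$. Since $H_D(SC)=SC$,
\begin{equation}\label{eq:E}
 \dot E=-H_DG-(H_Z-H_D)R,\qquad E(0)=0 .
\end{equation}
By Lemma~\ref{lem:G} and \eqref{eq:H1}, $\|\dot E\|\lesssim\sqrt g+\|E\|$. Gronwall's inequality gives
\begin{equation}\label{eq:Ebound}
 \|E\|\lesssim h\sqrt g,\qquad\text{and hence}\qquad\|E\|\,\|G\|\lesssim\frac{hg}{\sqrt{c_k}}\le c_0\,g .
\end{equation}
For small $c_0$ we thus have $\|Z\|\le\pi/2+\|E\|\le2$, and Lemma~\ref{lem:ode} applies.

Next, take the inner product of \eqref{eq:E} with $SC$:
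\[
 \langle\dot E,SC\rangle=-\langle G,SC\rangle-\langle(H_Z-H_D)G,SC\rangle-\delta\,\langle H_Z(SC)-SC,SC\rangle .
\]
Each term is $\lesssim g$ in absolute value. For the first, use \eqref{eq:g}. For the second, use \eqref{eq:H1} and \eqref{eq:Ebound}. For the third, use \eqref{eq:H2}, the identity $[\widehat Z,\widehat{SC}]=[\widehat E,\widehat{SC}]$, and \eqref{eq:Ebound}. Integrating, we get $|\langle E,SC\rangle|\lesssim hg\le c_0\,g$.

Finally, $\langle Z,\dot Z\rangle=-\langle H_ZZ,R\rangle=-\langle Z,R\rangle$. Therefore
\[
 \frac12\frac{d}{dt}\big(\|Z\|^2-\|D\|^2\big)=-\langle D,G\rangle-\langle E,G\rangle-\delta\langle E,SC\rangle\le-\frac g2+K_0c_0\,g
\]
with a universal constant $K_0$. The right-hand side is non-positive once $c_0\le1/(2K_0)$. Since $Z(0)=D(0)$, we conclude that
\[
 \dist(\X_+,\Va)\le\|Z(h)\|\le\|D(h)\|=\|\varphi_\eta(\theta)\|_2 .\qedhere
\]
\end{proof}

\end{document}
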